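# What Factorization Buys in Online Influence Maximization: Minimax Regret on Changing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much regret is saved in *online influence maximization* when activation probabilities factorize into $d$-dimensional influence and susceptibility factors. We consider $n$ users whose factors persist while their contact network, which has at most $m$ edges, is redrawn in every round from an unknown distribution. We give a learner with regret $\tilde O(d^{3/4}n^{3/2}m^{1/4}\sqrt T+n^5)$ against the exact optimum, for any seed budget. It needs no incoherence, conditioning or initialization assumption. A matching lower bound shows that on sparse networks, for a fixed budget, fixed $d\ge2$ and long horizons, the minimax regret is $\tilde\Theta(n^{7/4}\sqrt T)$. Without factorization it is $\tilde\Theta(n^2\sqrt T)$. The main tool is a short list of candidate confidence regions for a low-rank matrix, valid under arbitrary sampling, from which random audits select. The results are statistical: our learner does not run in polynomial time.

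## 1 Introduction

A marketer who promotes a product through a social network chooses a few seed users and relies on their contacts to spread it [13]. The probability that one user activates another is rarely known. In online influence maximization, these probabilities are learned from repeated campaigns [8, 19, 20].

Learning every edge separately is expensive. Motivated by experiments on influence and susceptibility [3], Wu, Li, Wang, Chen and Wang [21] modeled each activation probability as the inner product of two latent node factors. Their aim was to let observed edges inform the learner about unobserved ones, so that the cost of learning scales with nodes rather than edges.

Whether this aim can be met is unclear. A low-rank matrix has few parameters, but it can deviate on a small block that is hard to find. Moreover, on a fixed sparse network there is little to save, because nodes and edges are comparable in number. The question becomes substantial when the network changes. Each campaign then uses few edges, yet order $n^2$ pairs may appear over time, and only the node factors connect them.

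We answer the question for random sparse networks. Factorization reduces the coefficient of $\sqrt T$ from $n^2$ to $n^{7/4}$, and no learner can reduce it further. In effect, the $O(n)$ latent parameters are as hard to learn as $n^{3/2}$ independent edges. As a complement, we show that the polynomial saving disappears if the network may react to the learner.

## 2 Related Work

Edge-level solutions come from combinatorial bandits with triggered arms [8, 19], later refined by variance-aware intervals [15]. Hu and Ghuge [10] obtain regret proportional to the square root of the number of unknown variables for a general class of probing problems. Our Lemma 4 and Proposition 1 are versions of such arguments, and we do not claim them as new. Wen et al. [20] share information across edges through known features. Changing networks are studied in [5, 22], without low-rank structure.

For the factorized model on a fixed graph, Wu et al. [21] state a worst-case bound of order $dn^{5/2}\sqrt T$ for their algorithm IMFB. Their confidence bound relies on the geometric convergence of alternating least squares, which is a local property. We do not use it.

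Among low-rank bandit papers [11, 12], the closest is by Jedra et al. [11]. Their context is one row of the matrix, and they obtain regret $\tilde O(n^{3/4}\sqrt T)$ efficiently for incoherent, well-conditioned matrices. They leave open whether that exponent can be improved in their model. Corollary 1 below allows arbitrary candidate sets and arbitrary low-rank probability matrices, and in that generality the exponent is tight.

We borrow several ideas. Describing a large structure by a few vertices is the container method of Kleitman and Winston [14]. The peeling in Lemma 1 resembles sensitivity arguments for coresets [18], and Lemma 2 is an Occam argument [7]. The induction over phases follows [2, 17]. The lower bounds use the change of measure of [4], Ruzsa–Szemerédi graphs [6, 16], and the second moment method for combinatorial testing [1].

## 3 Method

We describe the model, present the learner, and compare it with existing solutions.

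### 3.1 Problem Setup

There are $n\ge2$ nodes. Each ordered pair $e=(u,v)$ has an unknown activation probability
$$p_{uv}=\theta_u^{\mathsf T}\beta_v\in[0,1],\qquad \theta_u,\beta_v\in\mathbb R^d,\quad d\le n .$$
We write $P=(p_e)$ and assume that all factors have norm at most $n$. By the singular value decomposition, every matrix of rank at most $d$ with entries in $[0,1]$ has such factors. Thus $d=n$ imposes no structure.

In round $t$ the learner sees a directed graph $G_t$ with at most $m$ edges, where $n\le m\le n^2$. It picks a set $S_t$ of at most $K$ seeds. Each edge $e$ of $G_t$ is live independently with probability $p_e$, and the nodes reachable from $S_t$ along live edges are activated. The learner observes the outcome of every edge that leaves an activated node.

Let $f_P(G,S)$ be the expected number of activated nodes. We use the unscaled regret
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}f_P(G_t,S)-f_P(G_t,S_t)\Big].$$
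The network is *random* if the $G_t$ are independent draws from an arbitrary unknown distribution. It is *adaptive* if $G_t$ may depend on the history. The learner knows $n,m,d,K$ and $T$.

Since $R(T)\le nT$, we assume $T\ge n^4$ when proving our main upper bound. Put $\Lambda=\lceil C_0\log(nT)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" (w.h.p.) means with failure probability at most $e^{-\Lambda}$ times a fixed polynomial in $nT$.

### 3.2 An Audited Factorization Solution

We first solve an estimation problem. We are given a set $B$ of pairs, scales $s_e\in[1/n,2]$, and a compact convex set $\mathcal X\subseteq[1,2T]^B$ of *effort vectors*. Later, $x_e$ will be roughly the number of times a near-optimal policy observes $e$. Put $a_e=\max_{x\in\mathcal X}x_e$.

In this subsection the true factors lie in the grid $\mathbb G=\{z\in T^{-4}\mathbb Z^d:\|z\|\le n\}$, which has $\log|\mathbb G|\le d\Lambda$. The supplement removes this restriction by rounding. Two kinds of measurement are available.

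**Definition 1 (Survey).** A survey with effort $x\in\mathcal X$ returns $Y_e=p_e+\omega_e\xi_e$ for all $e\in B$, where $\omega_e=s_e/\sqrt{x_e}$. Given the past, the $\xi_e$ are independent, $|\xi_e|\le1$ and $|\mathbb E\xi_e|\le1/n$.

**Definition 2 (Audit).** For each level $\ell=0,\dots,\lceil\log_2m\rceil$, an audit draws a set $A_\ell$ containing each $e\in B$ independently with probability $\min(1,2^\ell/m)$. For each $e\in A_\ell$ it returns an interval of radius $s_e\sqrt{2^\ell/a_e}$ that contains $p_e$.

A *box* $I=(I_e)_{e\in B}$ is a family of closed intervals with radii $b_e>0$. We measure its width and its error by
$$w_e(I)=\frac{b_e^2}{s_e^2},\qquad z_e(I)=\frac{a_e\,\mathrm{dist}(p_e,I_e)^2}{s_e^2},\qquad \mathrm{viol}(I)=\sum_{e:\,z_e(I)>4}z_e(I).$$

Our key step replaces a single confidence region by a list of narrow boxes, one of which is valid.

**Lemma 1 (List of confidence boxes).** *Let $D\ge\sqrt n$ be an integer. From one survey with effort $x$, one can compute a list of at most $\exp(4\Lambda^2nd^2/D)$ boxes, each satisfying*
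$$\sum_ex_ew_e(I)=O(\Lambda^2ndD),$$
*such that w.h.p. some box in the list contains $P$.*

Each box corresponds to a guess of the influence factors of about $nd/D$ *anchor* nodes. The survey may not reveal which guess is right, so we audit the list. A box *passes* an audit if each $I_e$ meets every interval returned for $e$.

**Lemma 2 (Audit).** *Fix a list of $N$ boxes before an audit. Every box containing $P$ passes, and w.h.p. every listed box that passes has $\mathrm{viol}(I)\le8m(\log N+\Lambda)$.*

The width $ndD$ and the violation $mnd^2/D$ balance at $D=\lceil\sqrt{md}\rceil$. Both are then of order
$$Q=d^{3/2}\,n\sqrt m .$$

**Algorithm 1 (Estimation).** Put $\gamma=1-1/\Lambda$, and start with $I_e=[-1,2]$ for all $e$.

1. Repeat $\Lambda^2$ times:
   - Survey with an effort $x\in\mathcal X$ that maximizes $\sum_e(x_ew_e(I))^\gamma$.
   - Form the list of Lemma 1, run a fresh audit, and take any listed box $I'$ that passes.
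   - For each $e$, replace $I_e$ by the shorter of $I_e$ and $I'_e$.
2. Survey with the effort $x^0\in\mathcal X$ that maximizes $\sum_e\log x_e$. Let $P^0$ minimize $\sum_e(Y_e-p^0_e)^2/\omega_e^2$ over matrices with factors in $\mathbb G$.
3. Extend $I_e$ by $2s_e/\sqrt{a_e}$ on both sides, and output the projection $p'_e$ of $p^0_e$ onto the extended interval.

**Lemma 3 (Uniform estimation).** *W.h.p., $\max_{x\in\mathcal X}\sum_ex_e(p'_e-p_e)^2/s_e^2=O(\Lambda^4Q)$.*

We now return to the online problem. A *policy* maps each graph to a distribution over seed sets. Given an estimate $\hat P$, define the estimated gap
$$g(G,S)=\frac1n\Big(\max_{|S'|\le K}f_{\hat P}(G,S')-f_{\hat P}(G,S)\Big).$$
A seed set with zero gap is *greedy*. For a tolerance $\lambda$, let $\Pi$ be the convex set of policies whose expected gap is at most $\lambda$ on *every* graph. Because the constraint holds graph by graph, the learner stays in $\Pi$ when it chooses among policies of $\Pi$ after seeing the graph. This is what makes audits affordable.

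**Algorithm 2 (Influence Maximization with Audited Factorization, IMAF).** Start with $\hat P=0$ and $\lambda=4$, and repeat the following phase until round $T$. Section S.2 specifies each step.

1. Store a reserve of outcomes for frequently displayed pairs. This defines $B$ and the scales $s_e$.
2. Learn a coarse model of which edges the policies in $\Pi$ observe.
3. Build the effort set $\mathcal X$ from this model.
4. Run Algorithm 1, implementing its measurements with policies in $\Pi$.
5. Replace $\hat P$ by the output and halve $\lambda$.

### 3.3 Comparison with Existing Solutions

**Edge-level estimation.** Ignoring the factors gives the following baseline.

**Proposition 1.** *If at most $N$ distinct pairs are ever displayed, optimism with Bernstein intervals has regret $\tilde O(n\sqrt{NT})$, even on adaptive networks.*

On a changing network this is $\tilde O(n^2\sqrt T)$, however sparse each graph is.

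**Regression on the factors.** For $K=1$ the problem is a contextual bandit with $n$ actions, rewards in $[0,n]$, and metric entropy $\tilde O(nd)$. The general reductions [9, 17] give $\tilde O(n^2\sqrt{dT})$, which is no better. They spend $n$ rounds of exploration per unit of entropy in the whole model. On sparse networks, IMAF pays that rate only for the anchors, of which there are $\tilde O(\sqrt{nd})$.

## 4 Regret Analysis

**Theorem 1.** *On every random network and for every budget $K\ge1$, IMAF satisfies*
$$R(T)=\tilde O\big(d^{3/4}\,n^{3/2}\,m^{1/4}\sqrt T+n^5\big).$$

**Proof sketch of Theorem 1.** By a variance-sensitive smoothness inequality, the weighted error in Lemma 3 controls the error in influence spread. A phase of $\tilde O(Q/\lambda^2+n^4/\lambda)$ rounds therefore suffices to halve $\lambda$. Apart from the rounds that fill the reserve, each round costs $O(n\lambda)$. Summing over phases gives $\tilde O(n\sqrt{QT}+n^5)$. Full proofs of all statements are in the supplement.

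**Theorem 2.** *Fix $K$, let $n$ be sufficiently large, and let $m=2n$, $2\le d\le n$ and $T\ge n^4$. For every learner there is an instance with a random network on which*
$$R(T)=\Omega\big(d^{1/4}\,n^{7/4}\sqrt T\big).$$
*There is also an instance with a fixed network on which $R(T)=\Omega(n^{3/2}\sqrt T)$.*

The construction uses about $\sqrt n$ matchings, each hiding one better edge. A single rank-one perturbation raises all the hidden edges and touches few other displayed edges. The learner thus faces about $\sqrt n$ nearly unrelated problems with order $n$ arms each.

**Theorem 3.** *Under the assumptions of Theorem 2, for every learner there is an instance with $d=2$ and an adaptive network on which*
$$R(T)\ge n^2e^{-O(\log^{2/3}n)}\sqrt T .$$
*The network reacts only by withdrawing edges that have been observed a fixed number of times.*

**Analysis of Theorems 1–3.** For $m=2n$, fixed $K$ and $T\ge n^7$, the theorems and Proposition 1 give the following coefficients of $\sqrt T$ in the minimax regret, up to logarithmic factors.

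| Network | No structure ($d=n$) | Fixed $d\ge2$ |
|---|---|---|
| Fixed | $n^{3/2}$ | $n^{3/2}$ |
| Random | $n^2$ | $\mathbf{n^{7/4}}$ |
| Adaptive | $n^2$ | $n^{2-o(1)}$ |

For fixed $d$ and long horizons, Theorem 1 improves polynomially on $n^2\sqrt T$ whenever $m\le n^{2-\Omega(1)}$. In the basic factorization bandit, its dependence on $m$ is optimal over the whole range.

**Corollary 1.** *Suppose each round displays an independent, identically distributed set of at most $m$ pairs, where $n\le m\le n^2$. The learner selects one pair $e$ and receives a Bernoulli$(p_e)$ reward. For fixed $d\ge2$, large $n$ and $T\ge n^7$, the minimax regret is $\tilde\Theta(n^{1/2}m^{1/4}\sqrt T)$.*

## 5 Conclusions & Future Work

Latent influence and susceptibility factors do carry information to unobserved edges. On random sparse networks, this is worth a factor of $n^{1/4}$ in regret, up to logarithms.

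Several questions remain. IMAF enumerates anchors and solves influence maximization exactly, and we do not know an efficient learner with the same rate. Our bounds differ by a factor of $\sqrt d$, and the additive term $n^5$ is not optimized. We have also not determined the rate for dense graphs, or for arbitrary graph sequences fixed in advance.

## Supplement

### S.1 Standard tools

Throughout, $C$ denotes a sufficiently large absolute constant that may change between uses. We use three standard concentration facts.

**(A) Multiplicative Chernoff bound.** Let $X_1,\dots,X_N\in[0,b]$ be adapted. With probability at least $1-2e^{-y}$, each of $\sum_tX_t$ and $\sum_t\mathbb E[X_t\mid\text{past}]$ is at most twice the other plus $2by$.

**(B) Bernstein intervals.** Put $\eta(N)=C\Lambda/(N+1)$. From the first $N$ outcomes of a pair $e$ one can compute an interval in $[0,1]$, and these intervals can be taken nested. W.h.p., for all $N\le T$, the interval contains $p_e$ and each of its points is within $\sqrt{p_e(1-p_e)\eta(N)}+\eta(N)$ of $p_e$.

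**(C) Hoeffding's inequality.** For survey noise $\xi$ and a fixed $c\in\mathbb R^B$, we have $|\langle c,\xi\rangle|\le(1+\sqrt{2y})\|c\|$ with probability at least $1-2e^{-y}$. Here the mean contributes at most $\|c\|_1/n\le\|c\|$. In particular, $|\langle c,\xi\rangle|\le\Lambda\|c\|$ w.h.p.

Let $q^P_e(G,S)$ be the probability that $e$ is observed when $S$ is seeded in $G$. It is zero if $e$ is not an edge of $G$. We write $\mathbb E_\pi$ for the average over a random graph $G$ and $S\sim\pi(G)$, and put $q_e^P(\pi)=\mathbb E_\pi q_e^P(G,S)$.

**Lemma 4 (Smoothness).** *Fix $G$, $S$ and a function $\phi\in[0,1]$ of the round's feedback. Let $P'$ have entries in $[0,1]$, with $|p'_e-p_e|\le\sqrt{p_e(1-p_e)\alpha_e}+\zeta_e$ on the edges of $G$, where $\alpha_e,\zeta_e\ge0$. Put $\alpha=\sum_eq^P_e(G,S)\alpha_e$ and $\zeta=\sum_eq^P_e(G,S)\zeta_e$. Then*
$$|\mathbb E_{P'}\phi-\mathbb E_P\phi|\le2\sqrt{\alpha\,\mathbb E_P\phi}+2\alpha+2\zeta .$$

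### S.2 Proof of Theorem 1

We work on the intersection of polynomially many high-probability events. For large $C_0$, its complement contributes $O(1)$ to the regret. If a step is undefined on that complement, the learner acts arbitrarily.

Let $J_P(\pi)=\mathbb E_\pi f_P/n$. Define $\mathrm{reg}(\pi)=\max_{\pi'}J_P(\pi')-J_P(\pi)$ and $\widehat{\mathrm{reg}}(\pi)=\mathbb E_\pi g$. We prove by induction that every phase starts with
$$|J_{\hat P}(\pi)-J_P(\pi)|\le\tfrac14\big(\lambda+\mathrm{reg}(\pi)\big)\quad\text{for all policies }\pi. \tag{1}$$
This is trivial for $\lambda=4$. Applying (1) to $\pi$ and to the maximizers of $J_{\hat P}$ and $J_P$ gives
$$\widehat{\mathrm{reg}}(\pi)\le\tfrac54\mathrm{reg}(\pi)+\tfrac\lambda2,\qquad \mathrm{reg}(\pi)\le\tfrac43\big(\widehat{\mathrm{reg}}(\pi)+\tfrac\lambda2\big). \tag{2}$$
In particular, $\mathrm{reg}(\pi)\le2\lambda$ for every $\pi\in\Pi$.

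Choose the following integers, fixing their constants in this order:
$$N_1=Cn^2\Lambda^2,\qquad N_0=C\Lambda^4N_1,\qquad \tau=\big\lceil C\Lambda^6\big(Q/\lambda^2+n^4/\lambda\big)\big\rceil .$$
The induction concerns only completed phases, so we may assume $N_1\le\tau\le T$.

**Step 1: the reserve.** Play $\tau$ rounds as follows. If the graph contains an edge with fewer than $N_0$ stored outcomes, seed the tail of the first such edge and store that edge's outcome. Otherwise play greedily. There are at most $n^2N_0$ storing rounds.

Let $B$ be the set of pairs that end with $N_0$ stored outcomes. In every round, the conditional probability of storing is at least the probability that a random graph has an edge outside $B$. By (A),
$$\Pr_G[\,G\text{ has an edge outside }B\,]=O(n^2N_0/\tau). \tag{3}$$
The choices in this step ignore outcomes, so the stored outcomes are independent Bernoulli samples. Each will be read at most once.

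For $e\in B$, average $2m\Lambda$ stored outcomes to obtain $\bar p_e$, and put
$$s_e^2=2\big(\min(\bar p_e,1-\bar p_e)+1/m\big),\qquad \sigma_e^2=p_e(1-p_e)+1/m .$$
Apply (A) to the outcomes and to their complements. It shows that $s_e^2/2$ is within a factor of two of $\min(p_e,1-p_e)+1/m$. Hence $\sigma_e^2\le s_e^2\le8\sigma_e^2$.

**Step 2: the coarse model.** Play $\tau$ rounds, maintaining fresh intervals as in (B) with observation counts $N_{e,t}$. Define
$$U_t(G,S)=\max_{e,P',P''}\big(q_e^{P'}(G,S)-3q_e^{P''}(G,S)\big)_+,$$
where $P'$ and $P''$ range over the current intervals. On each graph, play a distribution that maximizes the expectation of $U_t$ subject to expected gap at most $\lambda$.

Put $\alpha_t=\sum_eq_e^P(G,S)\eta(N_{e,t})$. Lemma 4, applied to the indicator that $e$ is observed, gives
$$|q_e^{P'}-q_e^P|\le2\sqrt{\alpha_tq_e^P}+4\alpha_t\le q_e^P/2+6\alpha_t .$$
Therefore $U_t\le24\alpha_t$.

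The sum of $\eta(N_{e,t})$ over all observations in this step is $O(n^2\Lambda^2)$, and one round contributes $O(m\Lambda)$. By (A), the conditional expectations of $\alpha_t$ also sum to $O(n^2\Lambda^2)$. Since $U_t$ is pointwise nonincreasing in $t$, we obtain $\tau\max_{\pi\in\Pi}\mathbb E_\pi U_{\tau+1}=O(n^2\Lambda^2)$. Fix any $\tilde P$ in the final intervals. Then for all $e$ and all $\pi\in\Pi$,
$$\tau q_e^{P}(\pi)\le3\tau q_e^{\tilde P}(\pi)+O(n^2\Lambda^2),\qquad \tau q_e^{\tilde P}(\pi)\le3\tau q_e^{P}(\pi)+O(n^2\Lambda^2). \tag{4}$$

**Step 3: the effort set.** For $h\in\{0,\dots,T\}^B$, let $\pi_h\in\Pi$ maximize $\sum_eh_eq_e^{\tilde P}(\pi)$. This maximization is done graph by graph, so it does not require the graph distribution. Let $\Pi_0\subseteq\Pi$ be the set of mixtures of these policies.

Play greedily for $\tau$ more rounds. Let $\hat q_e(\pi)$ be the average of $\mathbb E_{S\sim\pi(G)}q_e^{\tilde P}(G,S)$ over these $\tau$ graphs. Apply (A) with $y=2n^2\Lambda$, take a union bound over $h$ and $e$, and use (4). By linearity, for all $\pi\in\Pi_0$,
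$$\tau q_e^{\tilde P}(\pi)\le2\tau\hat q_e(\pi)+N_1,\qquad \tau\hat q_e(\pi)\le6\tau q_e^P(\pi)+N_1 . \tag{5}$$
Define $x_e(\pi)=\tau\hat q_e(\pi)+N_1$ and $\mathcal X=\{x(\pi):\pi\in\Pi_0\}$.

We claim that for every $h\in\mathbb R^B_{\ge0}$ and every $\pi\in\Pi$,
$$\tau\sum_{e\in B}q_e^P(\pi)h_e\le12\max_{x\in\mathcal X}\langle x,h\rangle. \tag{6}$$
Scale $h\neq0$ so that its largest entry is $T$. Put $h'=\lceil h\rceil$ and $x=x(\pi_{h'})$. By (4), the choice of $\pi_{h'}$, and (5), the left side of (6) is at most
$$\sum_e\big(3\tau q_e^{\tilde P}(\pi_{h'})+N_1\big)h'_e\le6\langle x,h'\rangle .$$
Finally, $\langle x,h'-h\rangle\le2n^2T\le N_1T\le\langle x,h\rangle$. This proves (6).

**Step 4: surveys and audits.** By Bernstein's inequality there is a constant $C_1$ with the following property. For $y\ge m$, the mean of $\lceil C_1\Lambda y\rceil$ outcomes of $e$ is within $s_e/(2\sqrt y)$ of $p_e$, except with probability $2e^{-\Lambda}$.

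To *survey* with effort $x=x(\pi)$, we need $\lceil C_1\Lambda x_e\rceil$ outcomes of each $e\in B$. By (5), this is at most $6C_1\Lambda\tau q_e^P(\pi)+O(\Lambda N_1)$. Run $\pi$ for $12C_1\Lambda\tau$ rounds. By (A), the run observes $e$ at least $6C_1\Lambda\tau q_e^P(\pi)-\Lambda$ times. So it suffices to use a predetermined number $O(\Lambda N_1)$ of reserve outcomes, together with the first outcomes of the run.

We may regard the successive outcomes of each pair as drawn in advance. The sample sizes are fixed before the run, so the resulting means are independent across pairs.

To *audit* at level $\ell$, choose for each $e$ a policy $\pi^e\in\Pi_0$ with $x_e(\pi^e)=a_e$, and draw $A_\ell$. On a graph $G$, pick uniformly an edge $e$ of $G$ that lies in $A_\ell$, and follow $\pi^e(G)$. If there is no such edge, play greedily. This policy belongs to $\Pi$.

For each fixed $G$, (A) shows that $G$ has more than $4\Lambda2^\ell$ edges in $A_\ell$ with probability at most $2e^{-\Lambda}$. By Markov's inequality, w.h.p. over $A_\ell$, such graphs have total probability at most $1/T$. Each $e\in A_\ell$ is then observed with probability at least
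$$\frac{q_e^P(\pi^e)-1/T}{4\Lambda2^\ell}$$
per round. By (5) and (A), a run of $48C_1\Lambda^2\tau$ rounds and $O(\Lambda N_1)$ reserve outcomes supply $\lceil C_1\Lambda(a_e2^{-\ell}+m)\rceil$ outcomes of $e$. Their mean is within half the radius required by Definition 2.

Algorithm 1 uses $O(\Lambda^3)$ surveys and audit levels. Hence the reserve suffices, and the phase lasts $O(\Lambda^5\tau)$ rounds.

It remains to match Definitions 1 and 2 exactly. Round the true factors toward zero to $\mathbb G$. This changes each $p_e$ by at most $2n\sqrt d\,T^{-4}\le s_e/(2n\sqrt{2T})$, so the audit intervals also contain the rounded probabilities. For the analysis, clip each survey deviation at $\pm\omega_e/2$. W.h.p. this changes nothing. It preserves independence and shifts the mean by at most $2e^{-\Lambda}\le\omega_e/(2n)$. Thus both definitions hold for the rounded matrix, and Lemma 3 applies to it. Undoing the rounding preserves the order of the bound.

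**Step 5: the update.** Let $P'$ be the output clipped to $[0,1]$, with $p'_e=0$ outside $B$. Put
$$h_e=(p'_e-p_e)^2/\sigma_e^2,\qquad \alpha(G,S)=\sum_{e\in B}q_e^P(G,S)h_e .$$
By Lemma 3 and (6),
$$\mathbb E_\pi\alpha=O(\Lambda^4Q/\tau)\quad\text{for all }\pi\in\Pi. \tag{7}$$

Suppose all edges of $G$ lie in $B$. Apply Lemma 4 to the activated fraction of nodes, with $\alpha_e=h_e$ and $\zeta_e=\sqrt{h_e/m}$. Since $\sum_eq_e^P\le m$, Cauchy–Schwarz gives $\zeta\le\sqrt\alpha$. Therefore
$$|f_{P'}(G,S)-f_P(G,S)|/n\le\min(1,\,4\sqrt\alpha+2\alpha)\le6\sqrt\alpha .$$

Now let $\pi$ be any policy. Draw $S\sim\pi(G)$, keep it with probability $1/(1+g(G,S)/\lambda)$, and otherwise play greedily. The resulting policy lies in $\Pi$, so (7) bounds $\mathbb E_\pi[\alpha/(1+g/\lambda)]$. By (3), Cauchy–Schwarz and the choice of $\tau$,
$$|J_{P'}(\pi)-J_P(\pi)|\le O\Big(\frac{n^2N_0}\tau\Big)+6\sqrt{1+\frac{\widehat{\mathrm{reg}}(\pi)}\lambda}\;\sqrt{O\Big(\frac{\Lambda^4Q}\tau\Big)}\le\frac{\lambda+\widehat{\mathrm{reg}}(\pi)}{12}.$$
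By (2), this is at most $\frac14(\lambda/2+\mathrm{reg}(\pi))$. So (1) holds for the next phase.

**Summing the regret.** There are $O(\log T)$ phases. Storing rounds cost $\tilde O(n^5)$ in total. Apart from them, the learner follows policies in $\Pi$, at expected cost at most $2n\lambda$ per round. A phase with $\lambda\ge\sqrt{Q/T}$ therefore costs $\tilde O(n\lambda\tau)=\tilde O(n\sqrt{QT}+n^5)$. All later phases together cost at most $2n\sqrt{QT}$. Substituting $Q=d^{3/2}n\sqrt m$ proves the theorem. ∎

### S.3 Proofs of the related lemmas

**Proof of Lemma 1.** All sums below range over pairs in $B$. Note that $\omega_e\ge1/T$.

A *guess* consists of a set $F$ of at most $2nd\Lambda/D$ anchor nodes and vectors $\vartheta_u\in\mathbb G$ for $u\in F$. There are at most $(1+n|\mathbb G|)^{2nd\Lambda/D}\le\exp(4\Lambda^2nd^2/D)$ guesses. We build one box from each.

*Construction.* For every column $v$, perform ridge regression on the anchors:
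$$C_v=n^{-2}\mathrm{Id}+\sum_{u\in F}\frac{\vartheta_u\vartheta_u^{\mathsf T}}{\omega_{uv}^2},\qquad \hat\beta_v=C_v^{-1}\sum_{u\in F}\frac{\vartheta_uY_{uv}}{\omega_{uv}^2},\qquad M_{uv}=\frac{C_v^{-1}}{\omega_{uv}^2}.$$
Entries in anchor rows receive the *direct* interval $Y_e\pm\omega_e$. It always contains $p_e$, and it contributes $1$ to $\sum_ex_ew_e=\sum_eb_e^2/\omega_e^2$.

Fix a row $u\notin F$. We remove $D+1$ successive layers from its columns. To form a layer, start with $H=n^{-2}\mathrm{Id}$. While some remaining column $v$ has $M_{uv}\not\preceq H$, remove it and add $M_{uv}$ to $H$. Each removal at least doubles $\det H$. Since $M_{uv}\preceq n^2T^2\,\mathrm{Id}$, we always have $\log\det(n^2H)\le d\Lambda$. So a layer has at most $2d\Lambda$ columns. Removed entries receive direct intervals.

Let $R$ be the set of remaining columns, and put
$$\bar M=n^{-2}\mathrm{Id}+\sum_{v\in R}M_{uv},\qquad t_v=\mathrm{tr}(\bar M^{-1}M_{uv}).$$
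Let $\Gamma$ be the orthogonal projection of $\mathbb R^R$ onto the subspace $\{(\theta^{\mathsf T}\hat\beta_v/\omega_{uv})_{v\in R}:\theta\in\mathbb R^d\}$. Put $y_v=Y_{uv}/\omega_{uv}$. For $v\in R$, the interval $I_{uv}$ has center $\omega_{uv}(\Gamma y)_v$ and radius
$$b_{uv}=3\Lambda\sqrt D\,\omega_{uv}\big(\sqrt{\Gamma_{vv}}+\sqrt{t_v}\big).$$

*Width.* Both $\sum_v\Gamma_{vv}$ and $\sum_vt_v$ are at most $d$. So each non-anchor row contributes at most $36\Lambda^2dD+2d\Lambda(D+1)$. The anchor rows contribute at most $n|F|\le2\Lambda ndD$, because $D^2\ge n$. This proves the width bound for every guess.

*The correct guess.* Use the true factors $\vartheta_u=\theta_u$. Starting from $F=\emptyset$, repeatedly add to $F$ a row $u\notin F$ that violates
$$\sum_v\min\big(1,\theta_u^{\mathsf T}M_{uv}\theta_u\big)\le D. \tag{8}$$
The potential $\sum_v\log\det(n^2C_v)$ starts at $0$ and never exceeds $nd\Lambda$. By the matrix determinant lemma, each addition raises it by $\sum_v\log(1+\theta_u^{\mathsf T}M_{uv}\theta_u)>D/2$. So the process stops with $|F|\le2nd\Lambda/D$, and (8) then holds for all $u\notin F$. This guess does not depend on the survey noise.

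*Validity.* Fix $u\notin F$. By (8), one of its $D+1$ layers contributes less than $1$ to the sum in (8). No term of that layer is truncated, so its final matrix $H$ satisfies $\theta_u^{\mathsf T}H\theta_u\le2$. Every $v\in R$ has $M_{uv}\preceq H$, and hence $\theta_u^{\mathsf T}M_{uv}\theta_u\le2$. Using (8) again,
$$\sum_{v\in R}\theta_u^{\mathsf T}M_{uv}\theta_u\le2D,\qquad \theta_u^{\mathsf T}M_{uv}\theta_u\le t_v\,\theta_u^{\mathsf T}\bar M\theta_u\le3Dt_v . \tag{9}$$

The ridge error satisfies
$$\theta_u^{\mathsf T}(\hat\beta_v-\beta_v)=\sum_{u'\in F}\frac{\theta_u^{\mathsf T}C_v^{-1}\theta_{u'}}{\omega_{u'v}}\,\xi_{u'v}-n^{-2}\theta_u^{\mathsf T}C_v^{-1}\beta_v .$$
Both the Euclidean norm of the noise coefficients and the absolute value of the last term are at most $(\theta_u^{\mathsf T}C_v^{-1}\theta_u)^{1/2}$. Put $r_v=(p_{uv}-\theta_u^{\mathsf T}\hat\beta_v)/\omega_{uv}$. Then (C) gives $|r_v|\le\Lambda(\theta_u^{\mathsf T}M_{uv}\theta_u)^{1/2}$ w.h.p. By (9),
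$$\|r\|\le\Lambda\sqrt{2D},\qquad |r_v|\le\Lambda\sqrt{3Dt_v}.$$

Let $\xi$ now denote the noise of row $u$ on $R$. By the definition of $\Gamma$,
$$(\Gamma y)_v-p_{uv}/\omega_{uv}=(\Gamma r)_v-r_v+(\Gamma\xi)_v .$$
The projection $\Gamma$ depends only on the noise in anchor rows, so it is independent of $\xi$. Its row $v$ has norm $\sqrt{\Gamma_{vv}}$. By Cauchy–Schwarz and (C), w.h.p. the right side has absolute value at most
$$\sqrt{\Gamma_{vv}}\,\big(\Lambda\sqrt{2D}+\Lambda\big)+\Lambda\sqrt{3Dt_v}\le b_{uv}/\omega_{uv}.$$
Thus the box of the correct guess contains $P$. ∎

**Proof of Lemma 2.** The first claim is immediate. For the second, fix a box and a pair with $z_e>4$. Let $\ell$ be the largest level with $4\cdot2^\ell<z_e$. If $e\in A_\ell$, the box fails, because $\mathrm{dist}(p_e,I_e)$ exceeds the diameter of the returned interval.

Either $\ell$ is the top level, where $e\in A_\ell$ surely, or $2^\ell\ge z_e/8$. In both cases $\Pr[e\notin A_\ell]\le e^{-z_e/(8m)}$. By independence, the box passes with probability at most $e^{-\mathrm{viol}(I)/(8m)}$. A union bound over the list completes the proof. ∎

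**Proof of Lemma 3.** By Lemmas 1 and 2, every iteration finds a passing box, and that box has violation $O(\Lambda^2Q)$. Each final interval comes from one of these $\Lambda^2$ boxes or from the valid initial box. So the final box satisfies
$$\mathrm{viol}(I)=O(\Lambda^4Q). \tag{10}$$

*The final box is narrow for every effort.* Put $\Psi(w)=\max_{x\in\mathcal X}\sum_e(x_ew_e)^\gamma$. Consider an iteration with maximizer $x$, old widths $w$ and new widths $w'\le w$. Write $\mu_e=(x_ew_e)^\gamma$ and $\kappa_e=w'_e/w_e\le1$.

First-order optimality of $x$ gives $\sum_e\mu_ex'_e/x_e\le\Psi(w)$ for all $x'\in\mathcal X$. By Hölder's inequality and $\kappa_e^{\gamma/(1-\gamma)}\le\kappa_e^\gamma$,
$$\sum_e(x'_ew'_e)^\gamma=\sum_e\mu_e\Big(\frac{x'_e}{x_e}\Big)^\gamma\kappa_e^\gamma\le\Psi(w)^\gamma\Big(\sum_e\mu_e\kappa_e^{\gamma/(1-\gamma)}\Big)^{1-\gamma}\le\Psi(w)^\gamma\Big(\sum_e(x_ew'_e)^\gamma\Big)^{1-\gamma}.$$
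The last sum is at most $|B|^{1/\Lambda}\langle x,w'\rangle^\gamma$. By Lemma 1, this is at most a fixed number $\Theta=O(\Lambda^2Q)$, with $\Theta\ge1$. Hence
$$\log(\Psi(w')/\Theta)\le\gamma\log(\Psi(w)/\Theta).$$
Initially $\Psi\le e^\Lambda$, and $\Psi$ never increases. After $\Lambda^2$ iterations we therefore have $\Psi\le\min(e\Theta,e^\Lambda)$, and so
$$\max_{x\in\mathcal X}\langle x,w\rangle\le\Psi^{1/\gamma}=O(\Lambda^2Q). \tag{11}$$

*Errors too small to audit.* Put $\Delta_e=|p^0_e-p_e|/s_e$, and let $c_e=(p^0_e-p_e)/\omega_e$ for the last survey. Optimality of $P^0$ gives $\|c\|^2\le2\langle c,\xi\rangle$. There are at most $e^{2nd\Lambda}$ candidate matrices, so (C) with $y=3nd\Lambda$ gives
$$\sum_ex^0_e\Delta_e^2=\|c\|^2=O(nd\Lambda).$$
First-order optimality of $x^0$ gives $\sum_ex_e/x_e^0\le n^2$ for all $x\in\mathcal X$. Using $x_e\le a_e$ and then Cauchy–Schwarz,
$$\sum_ex_e\min\Big(\Delta_e,\frac4{\sqrt{a_e}}\Big)^2\le4\sum_e\sqrt{x_e}\,\Delta_e\le4n\|c\|=O(n^{3/2}\sqrt{d\Lambda})=O(\Lambda Q). \tag{12}$$

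*Combining the bounds.* Let $p_e^+$ be the projection of $p_e$ onto the extended interval. Then $(p_e^+-p_e)^2/s_e^2\le z_e\mathbf 1[z_e>4]/a_e$. Projection is a contraction, and the extended interval has length $s_e(2\sqrt{w_e}+4/\sqrt{a_e})$. Therefore
$$|p'_e-p_e^+|/s_e\le2\sqrt{w_e}+\min\big(\Delta_e,\,4/\sqrt{a_e}\big).$$
Square these errors, multiply by $x_e$ and sum. The three resulting terms are bounded by (10), (11) and (12). ∎

**Proof of Lemma 4.** Reveal the observed edges $e_1,e_2,\dots$ one at a time by a fixed rule, with outcomes $y_1,y_2,\dots$. Let $W_i\in[0,1]$ be the expectation of $\phi$ when the cascade is continued under $P'$ after the first $i$ outcomes. Then $W_i-W_{i-1}=(y_i-p'_{e_i})\delta_i$ for a predictable $\delta_i\in[-1,1]$.

Put $A=\mathbb E_P\sum_i|p'_{e_i}-p_{e_i}|\,|\delta_i|$. Telescoping $W_i$ under $P$ gives $|\mathbb E_{P'}\phi-\mathbb E_P\phi|\le A$. Telescoping $W_i^2$ gives
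$$\mathbb E_P\sum_ip_{e_i}(1-p_{e_i})\delta_i^2\le\mathbb E_P\phi^2+2A\le\mathbb E_P\phi+2A .$$
By Cauchy–Schwarz,
$$A\le\sqrt{\alpha(\mathbb E_P\phi+2A)}+\zeta\le\sqrt{\alpha\,\mathbb E_P\phi}+A/2+\alpha+\zeta .$$
Rearranging proves the lemma. ∎

**Proof of Proposition 1.** Play an optimal seed set for the upper endpoints of the intervals in (B). Let $\alpha_t=\sum_eq_e^P(G_t,S_t)\eta(N_{e,t})$. By monotonicity of the spread in $P$ and Lemma 4, w.h.p. round $t$ costs at most $n\min(1,2\sqrt{\alpha_t}+4\alpha_t)\le6n\sqrt{\alpha_t}$. Also $\mathbb E\sum_t\alpha_t=O(N\Lambda^2)$. Cauchy–Schwarz completes the proof. ∎

### S.4 Proofs of the lower bounds

**The common network.** Take $k\le n/4$ *left* nodes and $k$ *right* nodes, and put $\nu=\lfloor n/(4K)\rfloor\ge2$. Add two small stars with $\nu$ nodes each and $K-1$ large stars with $2\nu$ nodes each. All other nodes are isolated.

Every graph contains the following edges, each of probability one:

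- from each star's center to its leaves;
- from each left node to the first small center;
- from each right node to the second small center.

Each graph also contains a matching of *test edges* from left to right. The total is at most $2n$ edges.

Given sets $U_1,\dots,U_{d-1}$ of left nodes and sets $V_1,\dots,V_{d-1}$ of right nodes, a test edge has probability
$$p_{uv}=\tfrac12+\varepsilon\sum_i\mathbf 1[u\in U_i,\ v\in V_i],\qquad\text{where }\varepsilon d\le\tfrac12 .$$
This model is factorized in dimension $d$. Indeed, take $\theta_u=(1,(\varepsilon\mathbf 1[u\in U_i])_i)$ for all $u$. Take $\beta_v=(\frac12,(\mathbf 1[v\in V_i])_i)$ for right nodes, and $\beta_v=(1,0,\dots,0)$ for all other nodes.

A test edge is observed exactly when its tail is seeded, so at most $K$ are observed per round. Call a test edge *good* if its probability exceeds $1/2$. Call a round *missed* if a good edge is displayed and no good edge is observed.

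A missed round has regret at least $\varepsilon\nu$. To see this, note that seeding all large centers and the tail of a test edge of probability $p$ yields
$$2\nu(K-1)+(1+\nu)(1+p).$$
A seed set that contains all large centers and observes no good edge yields at most this value at $p=1/2$. A seed set with $j\le K-2$ large centers yields at most $2\nu j+2\nu+2(K-j)\le2\nu(K-1)+4$, which is smaller still.

**Proof of Theorem 2.** Let $k=\lfloor n/4\rfloor$. We include a parameter $\rho\le k/20$ for later use; the theorem needs only $\rho=1$.

Choose $L$ with $\rho Lg\le k/20$, where $g=\lceil L/(d-1)\rceil$. Let $M_1,\dots,M_L$ be edge-disjoint $\rho$-regular bipartite graphs between the left and right nodes. Each round displays a uniformly random one as its test edges.

Partition $\{1,\dots,L\}$ into at most $d-1$ groups of size at most $g$. Draw edges $e_j\in M_j$ uniformly and independently. Let $U_i$ and $V_i$ be the tails and heads of the edges drawn in group $i$. Put
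$$\varepsilon^2=\frac{Lk\rho}{320KT}.$$
Since $T\ge n^4$, we have $\varepsilon d\le1/2$.

Fix $j$, and let $P^-$ be the instance built without $e_j$. Every good edge of $P^-$ joins the tail of some $e_i$ to the head of some $e_{i'}$ in the same group. If $i=i'$, this edge is not in $M_j$. If $i\ne i'$, it lies in $M_j$ with probability $\rho/k$. So, with probability at least $19/20$, no edge of $M_j$ is good under $P^-$. Condition on such values of the other draws.

Call $e\in M_j$ *clean* if setting $e_j=e$ changes the probability of no other edge in $M_1\cup\dots\cup M_L$. The other heads in the group of $j$ have at most $gL\rho\le k/20$ neighbors in this union, and so do the other tails. An edge that avoids these neighbors is clean. Hence at least $9/10$ of the edges of $M_j$ are clean.

Let $N_e$ count the observations of $e$. Under $P^-$, the expected values of $N_e$ over $e\in M_j$ sum to at most $KT/L$. So at least $4/5$ of the edges of $M_j$ are clean and satisfy
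$$\mathbb E^-N_e\le\frac{10KT}{Lk\rho}.$$
For such an edge, compare the history under $P^-$ with the history when $e_j=e$. The relative entropy is at most $4\varepsilon^2\mathbb E^-N_e\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Consider the event that $M_j$ is displayed at least $T/(2L)$ times and $N_e\le T/(4L)$. Under $P^-$ it has probability at least $1-e^{-T/(8L)}-40K/k\ge3/4$. When $e_j=e$ it therefore has probability at least $1/2$. On this event, at least $T/(4L)$ rounds displaying $M_j$ are missed.

Averaging over the draws and summing over $j$, the expected number of missed rounds is $\Omega(T)$. Some instance therefore has regret
$$\Omega(\nu\varepsilon T)=\Omega\big(\nu\sqrt{Lk\rho T}\big). \tag{13}$$
With $\rho=1$ we may take $L=\Omega(\sqrt{nd})$, which gives the first claim. Taking $L=1$ gives the second. ∎

**Proof of Corollary 1.** After rewards are divided by $n$, the proof of Theorem 1 uses only three properties of cascades:

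- An action reveals displayed edges one at a time.
- The reward is a function of the revealed outcomes with values in $[0,1]$.
- Each displayed edge is surely revealed by some action.

Pair selection has all three, so its regret is $\tilde O(\sqrt{QT}+n^4)$.

For the lower bound, display only the test edges in the proof of Theorem 2. Take $d=2$, $K=1$, $\rho=\max(1,\lfloor m/(100n)\rfloor)$ and $L=\Omega(\sqrt{k/\rho})$. A missed round costs at least $\varepsilon$. So (13) holds with $\nu$ replaced by $1$, which gives $\Omega(n^{1/2}m^{1/4}\sqrt T)$. ∎

**Proof of Theorem 3.** Let $N=\lceil\exp(\log^{2/3}n)\rceil$. By Behrend's theorem [6], there is a set $X\subseteq[N]$ of size $r\ge Ne^{-O(\sqrt{\log N})}$ in which $x+z=2y$ forces $x=y=z$. We may assume $r\le N/2$. Let $L$ be the largest integer with $(3N)^L\le n/4$. Then $L=O(\log^{1/3}n)$, and both $N^L$ and $r^L$ are at least $ne^{-O(\log^{2/3}n)}$.

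*The hidden edges.* Identify the left nodes, and also the right nodes, with $[3N]^L$. For $x\in X^L$, let $M_x$ consist of the edges
$$e(i,x)=(i+x,\ i+2x),\qquad i\in[N]^L .$$
These matchings are edge-disjoint.

View $X^L$ as the leaves of an $r$-ary tree, and give every internal vertex an independent uniform label in $[N]$. Let $\iota(x)\in[N]^L$ list the labels on the path to $x$. Let $U_1$ and $V_1$ be the tails and heads of the *planted* edges $e(\iota(x),x)$.

Only planted test edges are good. Indeed, suppose $e(i,z)=(\iota(x)+x,\ \iota(y)+2y)$. Then $x+z=2y+\iota(y)-\iota(x)$. If $x$ and $y$ agree before coordinate $\ell$, their $\ell$-th labels agree, and so $x_\ell=y_\ell=z_\ell$. By induction, $x=y=z$ and $i=\iota(x)$.

*The network.* Each $x$ has an epoch of $T_0=\lfloor T/r^L\rfloor$ rounds. Leftover rounds have no test edges. Epoch $x$ displays $M_x$, except that an edge is withdrawn once it has been observed $H=\lceil4KT_0/N^L\rceil$ times. At most a quarter of $M_x$ is withdrawn. For large $n$ we have $H\le T_0/2$. So if the planted edge of an epoch is not withdrawn, at least half of that epoch's rounds are missed.

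*Indistinguishability.* Draw $H$ outcomes of every test edge in advance. The whole interaction is a function of this table and the learner's randomness. Let $\mathbb P_0$ be the law of a table of fair coins. Fix $x$, and let $\mathbb P_i$ be the law of the table given $\iota(x)=i$.

Put $\delta=1/(8rL)$, and choose $\varepsilon$ so that $(1+4\varepsilon^2)^H=1+\delta$. Expanding the second moment of the likelihood ratio gives
$$1+\chi^2(\mathbb P_i\,\|\,\mathbb P_0)=\mathbb E(1+\delta)^Z .$$
Here $Z$ counts the leaves $y$ with $\iota(y)=\iota'(y)$, for two independent labelings conditioned on $\iota(x)=\iota'(x)=i$.

Let $\varphi_h$ be the corresponding expectation for an unconditioned subtree of height $h$. Then $\varphi_0=1+\delta$, and by induction
$$\varphi_{h+1}=1+\frac{\varphi_h^r-1}N\le1+\frac{2r\delta}N\le1+\delta .$$
The conditioned tree consists of the path to $x$ and $(r-1)L$ independent unconditioned subtrees. Hence $1+\chi^2\le(1+\delta)^{rL}\le e^{1/8}$. The total variation distance between $\mathbb P_i$ and $\mathbb P_0$ is therefore below $1/4$.

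Under $\mathbb P_0$, the probability that $e(i,x)$ is withdrawn averages at most $1/4$ over $i$. So the planted edge of epoch $x$ is withdrawn with probability at most $1/2$. The expected number of missed rounds is thus $\Omega(T)$. Since $\varepsilon^2=\Omega(\delta/H)$, some labeling has regret
$$\Omega(\nu\varepsilon T)=\Omega\Big(n\sqrt{\frac{N^Lr^L\,T}{rL}}\Big)\ge n^2e^{-O(\log^{2/3}n)}\sqrt T .\qquad∎$$
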